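# A σ^{3/4} threshold for Fourier-weighted L₂ kernel classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—The L₂ kernel classifier of Kim and Scott has a variant that fits Gaussian kernels of bandwidth σ under a squared error smoothed at a second scale λ. We study how large λ may be when σ = n^{−a}. Consider two well-separated densities on intervals of the line, each of the order of the βth power of the distance to its endpoints, and let a < 1/(β+1). We prove that the integrated squared error (ISE) tends to zero if and only if λ = o(σ^{3/4}). If λ/σ^{3/4} → ∞ and λ is polynomially small, the number of nonzero weights has order λ^{−4/3} and the ISE has order λ^{4/3}/σ. The same results hold for density estimation. In every dimension d, and with overlapping classes allowed, λ = o(σ^{3/4}) suffices for consistency in probability of error, given mild regularity and a < 1/(d(d+1)).

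**Index Terms**—kernel methods, integrated squared error, difference of densities, sparsity, lower bounds, total positivity

## 1 Introduction

A kernel classifier labels a pattern by the sign of a weighted sum of kernels centered at the training points. Kim and Scott [1] choose the weights to minimize a leave-one-out estimate of the ISE between this sum and a difference of class densities. They prove consistency in ISE and in probability of error. In their Section 5.1 they also damp the criterion by $e^{-\lambda^2|\omega|^2}$ in the Fourier domain, and report similar classifiers for λ = 0, for λ equal to the bandwidth σ, and for far larger λ. Their theorems cover only λ = 0.

We ask how far those theorems extend in λ. The damped criterion gives frequency 1/σ the weight $e^{-\lambda^2/\sigma^2}$. Once $\lambda\gg\sigma\sqrt{\ln n}$, this is smaller than every power of n, so an oracle inequality with a polynomial remainder cannot control the estimate at its own bandwidth. One might expect consistency to end there.

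We show that it continues polynomially further, up to $\lambda=o(\sigma^{3/4})$. For a family of one-dimensional problems, some of which satisfy all the hypotheses of [1], ISE consistency ends exactly at that point.

Informally, the cause is as follows. Leaving one point out inflates the mass of the target by about 1/n, and the weights cannot supply the excess. This creates a small mismatch at the ends of the support, which decays only slowly toward the interior. The retained points are therefore about $\lambda^{4/3}$ apart, and kernels of width σ can fill these gaps only if $\lambda^{4/3}\ll\sigma$.

### 1.1 Related work

The method of [1] builds on the density estimator studied in [2]. Later analyses treat penalized signed weights [3] and a fixed bandwidth [4]. We know of no earlier consistency threshold for the weighted criterion.

The closest mathematical work concerns the Gaussian channel with amplitude constraint A. Abbott and Machta [5] argued heuristically that its optimal input has about $A^{4/3}$ atoms, with density $r^{1/3}$ at depth r. Firdaus, Barletta and Dytso [6] proved the lower bound using a commutator estimate, and the asymptotics of the support are treated in [7], [8]. The exponent 4/3 thus belongs to that literature, and our Lemma 1 is a local, multivariate relative of the estimate in [6]. The channel problem is deterministic, with one scale and freely placed atoms. Here the target is random and must be deconvolved at a second scale, the atoms must be sample points, and two classes interact. We use none of the channel results.

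Counting atoms by Jensen's formula follows [9], [10]. The iteration in Lemma 4 comes from irregular sampling [11]. Lemma 2 rests on classical total positivity [12], [13]. We also use the Harish-Chandra–Itzykson–Zuber formula [14]; see [15] for related bounds on Gaussian determinants. The Fejér kernel argument in Appendix E is standard [16].

### 1.2 Organization

Section 2 sets up the quadratic program, and Section 3 states the results. Section 4 proves the geometric inequality behind the lower bound. Section 5 concludes. The remaining proofs are in the appendices.

## 2 Weighted L₂ kernel classification

We observe independent samples $\{X_i\}_{i\in I_\pm}$ of sizes $n_\pm\asymp n$ from densities $f_\pm$ on $\mathbb R^d$. Their empirical measures are $P_\pm$. Fix $\gamma\ge0$, put $d_\gamma=f_+-\gamma f_-$, and let $Y_i=1$ on $I_+$ and $Y_i=-\gamma$ on $I_-$. Write $\phi_t$ for the centered Gaussian density with covariance $tI$, and $\mathcal F$ for the Fourier transform.

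The weights $\alpha_i$ are nonnegative and sum to one in each class. Define
$$\mu_\pm=\sum_{i\in I_\pm}\alpha_i\delta_{X_i},\qquad \mu=\mu_+-\gamma\mu_-,\qquad \widehat f_\pm=\phi_{\sigma^2}*\mu_\pm,\qquad \widehat d=\phi_{\sigma^2}*\mu .$$

### 2.1 The criterion

Let $\rho^2=2\sigma^2+2\lambda^2$. The method of [1, Section 5.1] minimizes
$$\frac12\iint\phi_{\rho^2}(x-y)\,d\mu(x)\,d\mu(y)-\sum_i\alpha_iY_i\widehat h_i. \tag{1}$$
Here $\widehat h_i$ is $\phi_{\rho^2-\sigma^2}*(P_+-\gamma P_-)(X_i)$, with the empirical measures recomputed without $X_i$.

From now on the weights are a minimizer of (1). The classifier is the sign of $\widehat d$, and $ISE=\|\widehat d-d_\gamma\|_2^2$. Let N be the number of indices with $\alpha_iY_i\ne0$.

### 2.2 Optimality conditions

In *scaled units* all lengths are divided by ρ. We keep the names of the measures and put
$$A=1/\rho,\qquad s=\sigma/\rho,\qquad c_n=\frac{n_+}{n_+-1},\qquad P=c_nP_+-\gamma P_- .$$
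The functions $f_\pm,d_\gamma,\widehat f_\pm,\widehat d$ always remain in the original units.

The omitted diagonal term in $\widehat h_i$ is constant on $I_+$. Hence the Karush–Kuhn–Tucker conditions give a number ξ such that, in scaled units,
$$F:=\phi_1*\mu-\phi_{1-s^2}*P+\xi\quad\text{satisfies}\quad F(X_i)\ge0,\quad \alpha_iF(X_i)=0\qquad(i\in I_+). \tag{2}$$
Evaluating at an atom of $\mu_+$ shows that ξ is bounded. For γ > 0, exchanging the classes only replaces γ by 1/γ, so it suffices to analyze the positive class.

## 3 Statistical performance analysis

Throughout, $\sigma=n^{-a}$ with $a>0$, and $\lambda=\lambda_n\ge0$ is deterministic. Positive constants c and C do not depend on n and may change from line to line.

### 3.1 Localization inequality

Positive definiteness gives $\int(\phi_1*m)\,dm\ge0$ for finite signed measures m. The next lemma says that a wide Gaussian window almost preserves this property.

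**Lemma 1.** Let m be a signed measure on $\mathbb R^d$ with total variation at most one on each unit ball. For $L\ge L_0(d)$, let $W(x)=\exp\{-|x|^2\sinh(1/(4L^2))\}$. Then, with constants depending only on d,
$$|\phi_1*m(0)|^2\le C\int W\,(\phi_1*m)\,dm+Ce^{-cL}.$$

The proof is in Appendix A. The window falls to $e^{-cL}$ at radius $L^{3/2}$, which is the source of the exponents below.

### 3.2 The threshold for ISE consistency

**Assumption (A).** The dimension is one. For some $\beta\ge0$ and $T\ge25$,
$$f_+(x)=g_+(x)\{x(1-x)\}^\beta,\qquad f_-(T+x)=g_-(x)\{x(1-x)\}^\beta\qquad(0\le x\le1),$$
where $g_\pm$ are positive and Lipschitz on [0,1]. The densities vanish elsewhere, and $a<1/(\beta+1)$.

**Theorem 1.** Under (A), $ISE\to0$ in probability if and only if $\lambda=o(\sigma^{3/4})$. If $\lambda\ge c_0\sigma^{3/4}$ for some $c_0>0$, then $ISE\ge c$ with probability tending to one.

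For example, take β = 3, constant $g_\pm$ and $\sigma=n^{-1/5}$. The hypotheses of [1, Theorem 2] hold, and its conclusion extends to exactly those λ that are $o(n^{-3/20})$.

**Theorem 2.** Under (A), suppose that $\lambda/\sigma^{3/4}\to\infty$ and $\lambda\le n^{-b}$ for some $b>0$. Then, with probability tending to one,
$$N\asymp\lambda^{-4/3},\qquad ISE\asymp\lambda^{4/3}/\sigma .$$

In this range the classifier becomes sparser as λ grows, opposite to the trend reported for the experiments in [1]. Both theorems are proved in Appendices C–E.

### 3.3 Bayes error consistency

A positive result holds in all dimensions and allows overlap.

**Theorem 3.** Let $f_\pm$ be bounded, continuous outside a closed null set Z, and in the Sobolev space $W^{t,2}(\mathbb R^d)$ for some $t>0$. Let $a<1/(d(d+1))$; if γ = 0 or the supports are disjoint, $a<1/d$ suffices. If $\lambda=o(\sigma^{3/4})$, then
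$$\int_K|\widehat d-d_\gamma|\to0$$
in probability for each compact $K\subset\{d_\gamma\neq0\}\setminus Z$. In particular, if the positive class has prior probability $p\in(0,1)$ and $\gamma=(1-p)/p$, the probability of error converges in probability to the Bayes error.

The proof is in Appendix B.

### 3.4 Application to density estimation

For γ = 0, Theorems 1 and 2 describe the weighted, leave-one-out form of the estimator in [2]. The identity $\|\widehat f_+-f_+\|_1=2\int(f_+-\widehat f_+)_+$ also gives the following.

**Corollary 1.** If γ = 0, $f_+$ is as in Theorem 3, $a<1/d$ and $\lambda=o(\sigma^{3/4})$, then $\|\widehat f_+-f_+\|_1\to0$ in probability.

## 4 Geometry in kernel feature space

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\phi_1(x-y)$ on the line. For a nondecreasing list $x\in\mathbb R^q$, let $V(x)$ be the span of the functions $\phi_1(\cdot-x_i)$, with successive derivatives used at repeated entries. Its orthogonal complement consists of the functions vanishing on x, with multiplicity. Divided differences show that $V(x)$ depends continuously on x.

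**Lemma 2.** For nondecreasing $x,y\in\mathbb R^q$, the orthogonal projection of any $G\in V(x)$ onto $V(y)$ has norm at least $e^{-|x-y|^2/2}\|G\|_{\mathcal H}$.

The bound involves neither q nor the separation of the points, although the Gram matrices can be arbitrarily ill conditioned.

*Proof:* By continuity, assume that both lists are strictly increasing. Then $D(x,y)=\det[e^{x_iy_j}]>0$ [12]. Put $\Sigma_{ij}=\partial_{x_i}\partial_{y_j}\ln D$.

Obtain $x'$ by slightly increasing $x_i$, and $y'$ by slightly increasing $y_j$. The Desnanot–Jacobi identity writes
$$D(x,y)D(x',y')-D(x,y')D(x',y)$$
as the product of two determinants of the same kind, of orders q+1 and q−1. It is therefore positive, and so $\Sigma_{ij}\ge0$.

Next, $D(x,y+t\mathbf 1)=e^{t\sum x_i}D(x,y)$, so each row of Σ sums to one. The same holds for columns. Thus Σ is doubly stochastic and has operator norm at most one. With $w=y-x$,
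$$\ln\frac{D(x,x)D(y,y)}{D(x,y)^2}=\int_0^1\!\!\int_0^1w^T\Sigma(x+tw,x+t'w)\,w\,dt\,dt'\le|w|^2 .$$
The singular values of the projection from $V(x)$ to $V(y)$ are at most one, and their product is $D(x,y)/\sqrt{D(x,x)D(y,y)}$. Each is at least this product. □

## 5 Conclusion

The consistency guarantees for L₂ kernel classification survive much heavier smoothing of the criterion than an oracle inequality suggests. Under (A), the ISE guarantee holds precisely when $\lambda=o(\sigma^{3/4})$.

The lower bound concerns ISE in one dimension. We do not claim that the probability of error deteriorates above the threshold, and the exact ISE threshold for d ≥ 2 remains open.

## Appendix A: Proof of Lemma 1

Put $\epsilon=1/(4L^2)$, $\theta=e^\epsilon$, $b=\tanh\epsilon$ and $t=1/(1+\theta)$. Completing the square gives
$$\theta^{d/2}\int e^{-b(1+\theta^2)|z|^2/2}\phi_t(z-x)\phi_t(\theta z-y)\,dz=W(x)\phi_1(x-y).$$
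Let $G(z)=e^{-b|z|^2/2}(\phi_t*m)(z)$ and $G_\theta=\theta^{d/2}G(\theta\,\cdot)$. Dilation is unitary on $L_2$, so
$$\int W(\phi_1*m)\,dm=\langle G,G_\theta\rangle=\|G\|_2^2-\tfrac12\|G-G_\theta\|_2^2,$$
and
$$\|G-G_\theta\|_2\le\epsilon\,\|z\cdot\nabla G+\tfrac d2G\|_2 .$$

The hypothesis on m gives $|\nabla G(z)|\le C(1+|z|)e^{-b|z|^2/2}$ and $|G(z+iy)|\le Ce^{-b|z|^2/2+C|y|^2}$. A contour shift then gives $|\mathcal FG(\omega)|\le CL^de^{-c|\omega|^2}$. Truncating first at $|z|=2L^{3/2}$ and then at $|\omega|=L^{1/2}$, we obtain
$$\|z\cdot\nabla G\|_2\le2L^{3/2}\|\nabla G\|_2+Ce^{-cL}\le2L^2\|G\|_2+Ce^{-cL}.$$
For large L it follows that $\|G-G_\theta\|_2\le\frac23\|G\|_2+Ce^{-cL}$. Hence
$$\int W(\phi_1*m)\,dm\ge\tfrac59\|G\|_2^2-Ce^{-cL}.$$
Finally, $|\phi_1*m(0)|=|\int\phi_{1-t}(z)e^{b|z|^2/2}G(z)\,dz|\le C\|G\|_2$. □

## Appendix B: Proof of Theorem 3

We first record what the oracle argument of [1] provides.

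**Lemma 3.** Let $f_\pm$ be as in Theorem 3 and let $a<1/d$. With probability tending to one,
$$\|\phi_{\lambda^2}*(\widehat d-d_\gamma)\|_2\le n^{-c},\qquad A^d|\xi|\le n^{-c}.$$

*Proof:* Use the original units. Bernstein's inequality, conditional on $X_i$, and a union bound give $\widehat h_i=\phi_{\rho^2-\sigma^2}*d_\gamma(X_i)+O(n^{-c})$ for all i. So, uniformly in the weights, (1) equals $\frac12\|\phi_{\lambda^2}*(\widehat d-d_\gamma)\|_2^2$ plus a constant plus $O(n^{-c})$. Uniform weights estimate each density with ISE $O(n^{-c})$. This proves the first bound.

Put $R_0=\phi_{\sigma^2+2\lambda^2}*(\widehat d-d_\gamma)$ and $\xi_+=A^d\xi$. Up to $O(n^{-c})$, the function $R_0+\xi_+$ is nonnegative on the positive sample and zero at the atoms of $\mu_+$. If γ > 0, the same holds for $-R_0+\xi_-$ and the negative class, for some $\xi_-$. For $\nu\in\{P_+,P_-,\mu\}$,
$$\Big|\int R_0\,d\nu\Big|\le n^{-c}\|\phi_{\sigma^2+\lambda^2}*\nu\|_2\le Cn^{-c}.$$
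Therefore $\xi_\pm\ge-Cn^{-c}$ and $|\xi_++\gamma\xi_-|\le Cn^{-c}$, which proves the second bound. □

Fix an even Schwartz function ψ with $0\le\mathcal F\psi\le1$, $\mathcal F\psi=1$ on $|\omega|\le1$, and $\mathcal F\psi=0$ on $|\omega|\ge2$. Define
$$\psi_\Omega=\Omega^d\psi(\Omega\,\cdot),\qquad \mathcal F\kappa_\Omega=e^{s^2|\omega|^2/2}\mathcal F\psi_\Omega .$$
If $s\Omega$ is bounded, then for every j,
$$|\kappa_\Omega(x)|+\Omega^{-1}|\nabla\kappa_\Omega(x)|\le C_j\Omega^d(1+\Omega|x|)^{-j}, \tag{3}$$
and the same holds for $\psi_\Omega$.

**Lemma 4.** Work in scaled units. Fix $M\ge1$, and put $\Omega=M/s$ and $v=\kappa_\Omega*P-\xi$. Let U be a ball with center $x_0$ and radius r. Suppose that:

- $0<v_0\le v\le C_0v_0$ on U, and $v_0r^d\le C_0$;
- in a grid of mesh h, each cube inside U contains a positive sample point;
- $h\Omega$ and $\gamma\mu_-(U)h\Omega^{d+1}/v_0$ are sufficiently small, and $L=\min(r^{2/3},\Omega^2)$ is sufficiently large.

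Then, for every Schwartz function g with spectrum in $|\omega|\le\Theta$,
$$\Big|\int g(x-x_0)e^{-|x-x_0|^2/4}\,(d\mu-v\,dx)\Big|\le C\|\mathcal Fg\|_1\,e^{\Theta^2-c_1L},$$
where $c_1>0$ depends only on d.

*Proof:* Let Q move the mass of each cube inside U to a chosen positive sample point of that cube, leaving all other mass in place. Put $\mathcal T\nu=\psi_\Omega*(Q\nu-\nu)$. For a bounded density u, (3) gives
$$\|\mathcal Tu\|_\infty\le Ch\Omega\sup_U|u|,\qquad \|\mathcal T\mu_-\|_\infty\le Ch\Omega^{d+1}\mu_-(U).$$
By contraction, $u=v-\mathcal T(u+\gamma\mu_-)$ has a solution with $|u-v|\le v_0/2$. In particular $u>0$ on U.

The measure $\tau=(Q-I)(u+\gamma\mu_-)$ has bounded total variation, and
$$m:=\mu_+-Q(u+\gamma\mu_-)=\mu-v+\psi_\Omega*\tau-\tau$$
has bounded variation on unit balls. Since $\mathcal F\psi_\Omega=1$ on $|\omega|\le\Omega$ and $s^2\le1/2$, the three functions $\phi_1*m$, $\phi_1*(\mu-v)$ and F differ uniformly by $O(e^{-\Omega^2/5})$.

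By (2), $F\,dm\le0$ on the union of the cubes. For $|x-x_0|\le r/2$ this gives
$$\int W(\cdot-x)(\phi_1*m)\,dm\le CL^d\big(e^{-\Omega^2/5}+e^{-cr^2/L^2}\big)\le Ce^{-cL}.$$
By Lemma 1, $|\phi_1*(\mu-v)|\le Ce^{-cL}$ at all such x. Elsewhere this function is bounded.

Take $x_0=0$, integrate the function against $e^{-|x|^2/2+2i\omega\cdot x}$, and use
$$\phi_1*e^{-|x|^2/2+2i\omega\cdot x}=2^{-d/2}e^{-|\omega|^2}e^{-|x|^2/4+i\omega\cdot x}.$$
This proves the claim for $e^{i\omega\cdot x}$ in place of g, with bound $Ce^{|\omega|^2-c_1L}$. Fourier inversion finishes the proof. □

*Proof of Theorem 3:* By passing to subsequences, it suffices to treat two cases.

*Case 1: $\lambda=o(\sigma\sqrt{\ln n})$.* For fixed M, Lemma 3 gives
$$\|\psi_{M/\sigma}*(\widehat d-d_\gamma)\|_2\le e^{2M^2\lambda^2/\sigma^2}n^{-c}\to0. \tag{4}$$
Also $\psi_{M/\sigma}*d_\gamma\to d_\gamma$ in $L_2$, and
$$\|\widehat d-\psi_{M/\sigma}*\widehat d\|_1\le(1+\gamma)\|\phi_1-\psi_M*\phi_1\|_1 .$$
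Letting $M\to\infty$ proves local $L_1$ convergence.

*Case 2: $1/s\ge c\sqrt{\ln n}$.* Let $U_0$ be a closed ball whose concentric triple lies in $\{d_\gamma>0\}\setminus Z$. Up to the negligible term $A^d\xi$, the function $A^dv(A\,\cdot)$ is a kernel estimate of $d_\gamma$ with bandwidth σ and a fixed Schwartz kernel of integral one. Bernstein's inequality on a fine grid shows that it converges in probability, uniformly on the double of $U_0$.

Take $h=An^{-b}$ with $(d+1)a<b<1/d$. If γ = 0 or the supports are disjoint, then $\gamma\mu_-(U)=0$ and we need only $a<b<1/d$. With probability tending to one all the relevant cubes are occupied. Lemma 4 then applies at every $x_0\in AU_0$, with $r\asymp A$ and $v_0\asymp A^{-d}$.

The hypothesis $\lambda=o(\sigma^{3/4})$ says exactly that $A^{2/3}s^2\to\infty$. Thus $L=M^2/s^2$.

Write $\phi_{s^2}=g_0e^{-|x|^2/4}$, where $g_0$ is a Gaussian function of width asymptotic to s. Put
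$$M'=M\sqrt{c_1/8},\qquad g=\psi_{M'/s}*g_0,\qquad \widetilde\phi=ge^{-|x|^2/4}.$$
Then $\|\widetilde\phi-\phi_{s^2}\|_1\le\delta_M$, where $\delta_M\to0$ as $M\to\infty$. For large fixed M, Lemma 4 gives, on $AU_0$,
$$|\widetilde\phi*(\mu-v)|\le Cs^{-d}e^{-c_1M^2/(2s^2)}=o(A^{-d}).$$
Moreover, $A^d(\widetilde\phi*v)(Ay)=d_\gamma(y)\int\widetilde\phi+o(1)$ on $U_0$, and $\|(\widetilde\phi-\phi_{s^2})*\mu\|_1\le(1+\gamma)\delta_M$. Hence
$$\int_{U_0}|\widehat d-d_\gamma|\le C\delta_M+o(1).$$
Let $M\to\infty$, treat $\{d_\gamma<0\}$ by symmetry, and cover K by finitely many balls.

In both cases, the excess probability of error is at most $p\int_K|\widehat d-d_\gamma|+p\int_{K^c}|d_\gamma|$. The last term can be made arbitrarily small. □

## Appendix C: Estimates in one dimension

In this appendix and the next, assume (A) and $\lambda\le n^{-b}$, and use scaled units. Then $n^c\le A\le1/\sigma$.

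Let $r(x)$ be the distance from x to $\{0,A\}$, and let $f_A(x)=f_+(x/A)/A$. On $(0,A)$,
$$f_A\asymp r^\beta A^{-\beta-1},\qquad |(\ln f_A)'|\le C/r .$$
Choose $\eta>0$ with $(a+\eta)(\beta+1)<1-3\eta$. In particular $A^{\beta+1}\le n^{1-3\eta}$.

Divide $[0,A]$ into equal cells J of length $h\asymp sn^{-\eta}$. By Chernoff's bound, with probability tending to one every cell satisfies $P_+(J)=(1+O(n^{-\eta}))\int_Jf_A$. We work on this event and take n large. Every cell is then occupied, and for Lipschitz φ,
$$\Big|\int\varphi\,dP_+-\int\varphi f_A\Big|\le C\sum_J\Big(\int_Jf_A\Big)\sup_J\big(n^{-\eta}|\varphi|+h|\varphi'|\big). \tag{5}$$

The space $\mathcal H$ consists of the entire functions, real on the line, with finite norm
$$\|H\|_{\mathcal H}^2=\frac1{2\pi}\int|\mathcal FH|^2e^{\omega^2/2}d\omega=\sqrt{2/\pi}\iint|H(x+iy)|^2e^{-2y^2}dx\,dy. \tag{6}$$
Cauchy–Schwarz gives $\|H^{(q)}\|_\infty\le q^{q/2}\|H\|_{\mathcal H}$. Define
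$$BH(x)=\int H(x+iy)\phi_{s^2}(y)\,dy .$$
The operator B fixes constants and has Fourier multiplier $e^{s^2\omega^2/2}$. For $H\in\mathcal H$ and small s, $BH(x)=\langle H,\phi_{1-s^2}(\cdot-x)\rangle_{\mathcal H}$.

Although B does not preserve positivity, its sample average nearly does.

**Lemma 5.** Let $n^c\le\Omega\le C/s$ and $\varepsilon\ge e^{-\Omega^2/8}$. Let H be a real constant plus an element of $\mathcal H$ of norm at most C, and suppose $H\ge-\varepsilon$ on the positive sample. Suppose also that $S\ge\|H\|_\infty$ and
$$|H(x+iy)|\le S\exp\{(1+y^2)\ln^4n\}\qquad\text{whenever }r(x)\le10. \tag{7}$$
Then, for each fixed ℓ,
$$\int BH\,dP_+\ge n^{\eta-1}\int_0^A|H|-C(n^{-\ell}S+\varepsilon).$$

*Proof:* Put $\mathcal N=\int|H|f_A$. Write $\mathcal E$ for any quantity that is $O(n^{-\ell}S+\varepsilon)$ for every ℓ. Cauchy–Schwarz on $|\omega|>\Omega$ gives, uniformly on the line,
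$$H=\psi_\Omega*H+O(\varepsilon),\quad H'=\psi_\Omega'*H+O(\varepsilon),\quad BH=\kappa_\Omega*H+O(\varepsilon). \tag{8}$$
Let χ be piecewise linear, equal to one on $[2,A-2]$ and zero outside $[1,A-1]$.

*The ends.* Let $H_k$ be the Taylor polynomial of H at zero of degree $k=\lceil\ln^5n\rceil$. By (7) and Cauchy's estimates, $H-H_k=O(n^{-\ell}S)$ on the disk of radius 5. The same bound holds on [0,2] for $(H-H_k)'$ and $B(H-H_k)$. For the latter, the range $|y|>1$ is negligible because $\phi_{s^2}(y)$, with $s\le Cn^{-c}$, overwhelms the growth of both H and $H_k$.

On [0,2], Markov's inequality gives $\max|H_k^{(j)}|\le k^{2j}\max|H_k|$. Thus $|H_k|$ is at least half its maximum on an interval of length $1/(2k^2)$, and
$$\int_0^2|H_k|x^\beta dx\ge ck^{-2\beta-2}\max|H_k|,\qquad |BH_k-H_k|\le(e^{s^2k^4/2}-1)\max|H_k| .$$
Consequently, on [0,2] and likewise on $[A-2,A]$,
$$|H|+|H'|+s^{-2}|BH-H|\le(\ln n)^CA^{\beta+1}\mathcal N+\mathcal E. \tag{9}$$
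These intervals have mass $O(A^{-\beta-1})$ under both $P_+$ and $f_A$. By (5),
$$\int(1-\chi)BH\,dP_+=\int(1-\chi)Hf_A+o(\mathcal N)+\mathcal E .$$

*The interior.* Let $w=\kappa_\Omega*(\chi P_+)$. By (3) and (5), $w=\chi f_A+o(f_A)$ uniformly on $[1/2,A-1/2]$. The integral of $|w|$ elsewhere is $O(n^{-\ell})$. By (8),
$$\int\chi BH\,dP_+=\int Hw+\mathcal E=\int\chi Hf_A+o(\mathcal N)+\mathcal E .$$

*The negative part.* Each cell is occupied, so $H\ge-\varepsilon-\int_J|H'|$ on J. Equations (3) and (8) give $\int_1^{A-1}|H'|f_A\le C\Omega\mathcal N+\mathcal E$. Use this for cells inside $[1,A-1]$, and (9) for the others. Since $h\Omega=O(n^{-\eta})$, we get $\int\max(-H,0)f_A=o(\mathcal N)+\mathcal E$.

Together these estimates give $\int BH\,dP_+\ge\mathcal N/2-|\mathcal E|$. Finally, (9) implies $\int_0^A|H|\le(\ln n)^CA^{\beta+1}\mathcal N+\mathcal E$. □

The next lemma measures the effect of leaving one point out.

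**Lemma 6.** If $s\le n^{-c}$, then $n^{-3}\le\xi\le C/n$, and $F\ge\xi/2$ on $(-\infty,-\ln n]$. For $t\ge\ln n$, F has at most $20t^2$ zeros within distance t of each endpoint of $[0,A]$, counted with multiplicity.

*Proof:* Put $R=\phi_1*\mu_+-c_n\phi_{1-s^2}*P_+$ and $H=R+\xi$. On $(-\infty,2A]$ we have $F-H=O(e^{-A^2})$. Apply (2) and Lemma 5, with $\Omega=1/s$, S constant, and ε smaller than every power of n:
$$\|R\|_{\mathcal H}^2=\int H\,d\mu_+-c_n\int BH\,dP_++(c_n-1)\xi\le\frac{\xi}{n_+-1}+n^{-10}.$$
Now $\int R=-1/(n_+-1)$, and R is negligible outside $[-A,2A]$. So $\|R\|_{\mathcal H}\ge\|R\|_\infty\ge c/(nA)$. This gives $\xi\ge c/(nA^2)\ge n^{-3}$.

Evaluation at an atom gives $\xi\le\|R\|_{\mathcal H}+O(e^{-A^2})$. With the display, this yields $\xi\le C/n$.

Gaussian decay gives $F\ge\xi/2$ for $x\le-\ln n$ and at $x=A+\ln n$. Also
$$|F(x+iy)|\le Ce^{0.6y^2}. \tag{10}$$
Apply Jensen's formula with center $-\ln n$ or $A+\ln n$, and radii 2t and 2et. The number of zeros is at most $2.4e^2t^2+3\ln n+C\le20t^2$. □

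**Lemma 7.** Suppose $1/s\ge c\sqrt{\ln n}$. Let $x\in[0,A]$ satisfy $r(x)\ge\ln^2n$ and $|\xi|=o(f_A(x))$. Put $\Theta=c_2\min(r(x)^{1/3},1/s)$, where $c_2$ is a small constant. Then
$$\mu_+[x-1/\Theta,x+1/\Theta]\le Cf_A(x)/\Theta,$$
and $\mu_+$ has an atom within distance $C/\Theta$ of x.

*Proof:* Let U have center x and radius $r(x)/2$. By (3) and (5), $v=(1+o(1))f_A$ on U. Also $\mu_-(U)=0$, so Lemma 4 applies. For small $c_2$ and large M, its bound is at most $n^{-3}\|\mathcal Fg\|_1$. By comparison, $f_A(x)/\Theta\ge n^{-2}$. The Gaussian factor in that lemma makes contributions from outside U negligible.

Fix a real Schwartz function ϑ with spectrum in $[-1/2,1/2]$ and $\vartheta\ge1$ on $[-1,1]$. Taking $g(y)=\vartheta(\Theta y)^2$ gives the mass bound.

Next take $g(y)=(K^2-\Theta^2y^2)\vartheta(\Theta y)^2$. The integral against v is at least $(cK^2-C)f_A(x)/\Theta$. For a large constant K the integral against $\mu_+$ is therefore positive. Since $g\le0$ on $|y|\ge K/\Theta$, there is an atom within $K/\Theta$ of x. □

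## Appendix D: Counting the nonzero weights

**Lemma 8.** If $c_0\sigma^{3/4}\le\lambda\le n^{-b}$, then F has at most $CA^{4/3}$ zeros in $(0,A)$.

*Proof:* Here $s\le CA^{-1/3}$. By Lemma 6, $\xi=o(A^{-\beta-1})$. So Lemma 7 applies wherever $r(x)\ge\ln^2n$, with $\Theta\asymp r(x)^{1/3}$.

Let z list the zeros of F in $(0,A)$, with multiplicity. Suppose there are at least $2KA^{4/3}$ of them, where K is a large constant. Then some closed interval $I\subset[0,A]$ of length $A^{1/3}$ contains at least $KA^{2/3}$. We construct a function whose $L_1$ norm satisfies incompatible bounds.

*Step 1: the test function.* Let $E\subset\{0,A\}$ consist of the endpoints at which F is positive immediately inside $(0,A)$. Form a list u from z by deleting four entries in I and adding E. Form $z'$ from z by deleting any $3-|E|$ entries. Then $z'$ has one more entry than u.

The Harish-Chandra–Itzykson–Zuber formula [14] states that
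$$\det[e^{x_iy_j}]_{i,j\le q}=c_q\prod_{i<j}(x_j-x_i)(y_j-y_i)\int\exp\Big(\sum_{i,j}x_iy_j|U_{ij}|^2\Big)dU,$$
where $c_q>0$ and dU is Haar measure on the unitary group. Let $\Lambda(\zeta)$ be this integral at $x=z'$, $y=(u,\zeta)$. Then $\Lambda(\zeta)=\int e^{t\zeta}d\nu(t)$ for a positive measure ν on $[0,A]$. Define
$$G(\zeta)=\text{const}\cdot e^{-\zeta^2/2}\Lambda(\zeta)\prod_j(\zeta-u_j),\qquad\|G\|_{\mathcal H}=1. \tag{11}$$
For distinct nodes, expanding the determinant shows that $G\in V(z')$. Repeated nodes follow by continuity, using dominated convergence in (6).

The real zeros of G are exactly u, and the product of the four deleted factors is positive outside I. We may therefore choose the sign so that G has the sign of F on $(0,A)\setminus I$. The choice of E then makes G negative outside $[0,A]$.

Put $\Omega=\sqrt K A^{1/3}$ and $\varepsilon=e^{-KA^{2/3}/8}$. The function G has $q\ge KA^{2/3}-4$ zeros in I. The interpolation remainder formula gives
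$$\sup_I|G|\le q^{q/2}A^{q/3}/q!\le(eA^{1/3}/\sqrt q)^q\le\varepsilon .$$
By (2), $G\ge-\varepsilon$ on the positive sample, and $|G|\le\varepsilon$ at the atoms of $\mu_+$.

*Step 2: G is not too small.* Take $t\in[-\ln n-1,-\ln n]$ and consider the sorted list $(t,0,z,A)$. It contains all atoms of $\mu_+$. By Lemma 7, the sum of its squared gaps is at most
$$C\ln^4n+C\int_0^Ar(x)^{-1/3}dx\le CA^{2/3}.$$
Both $z'$ and $(t,u)$ arise from this list by deleting at most six entries. Their corresponding entries are thus at most six gaps apart, and $|z'-(t,u)|^2\le CA^{2/3}$.

Let $k_t$ be the component of $\phi_1(\cdot-t)$ orthogonal to $V(u)$. Since $G\perp V(u)$, its projection onto $V(t,u)$ has norm $|G(t)|/\|k_t\|_{\mathcal H}$. Lemma 2 gives
$$|G(t)|\ge e^{-CA^{2/3}}\|k_t\|_{\mathcal H}.$$

To bound the last norm, multiply F by $\prod_{e\in E}(\zeta-e)$ and divide by the four deleted factors. The result H is entire and vanishes on u. By (10),
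$$|H(\zeta)|\le CA^6e^{0.6(\operatorname{Im}\zeta)^2}(1+|\zeta|)^{-2}\qquad\text{if }|\operatorname{Im}\zeta|\ge1\text{ or }|\zeta|\ge2A .$$
The maximum principle and (6) give $\|H\|_{\mathcal H}\le CA^7$. Lemma 6 gives $|H(t)|\ge c\xi A^{-4}$. Thus $\|k_t\|_{\mathcal H}\ge|H(t)|/\|H\|_{\mathcal H}\ge n^{-C}$. Integrating in t,
$$\|G\|_1\ge e^{-C_2A^{2/3}}, \tag{12}$$
where $C_2$ does not depend on K.

*Step 3: growth of G.* Let $r(x)\le10$. By Lemma 6 there is a real $x'$ within $1/A$ of x and at distance at least $A^{-2}$ from every $u_j$. The same lemma, applied on dyadic ranges of distance, gives
$$\sum_j\ln(1+|x'-u_j|^{-2})\le C\ln^3n .$$
For $\zeta=x+iy$ we have
$$|\Lambda(\zeta)|\le e\Lambda(x'),\qquad |e^{-\zeta^2/2}|\le Ce^{(y^2-x'^2)/2},\qquad |\zeta-u_j|^2\le|x'-u_j|^2+C+y^2 .$$
Using (11) and Bernoulli's inequality,
$$|G(\zeta)|\le|G(x')|\exp\{C(1+y^2)\ln^3n\}.$$
So G satisfies (7) with $S=\|G\|_\infty$, and Lemma 5 applies to it.

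The list u has at most $20A^2$ entries. For $x\ge2A$, (11) therefore gives $(\ln|G|)'(x)\le-x+21A$. Hence $|G|\le e^{-A^2}$ on $[23A,\infty)$. Since $T\ge25$, (3) and (8) show that G and BG are $O(\varepsilon+n^{-5}S)$ on the negative sample.

*Step 4: G is too small.* Because $G\in V(z')$, it is the convolution of $\phi_1$ with a combination of point masses and their derivatives at $z'$. That combination annihilates F. By the definition of F, this says
$$\int G\,d\mu-\int BG\,dP+\xi\int G=0 .$$
Insert the bounds from Steps 1 and 3 and Lemma 5, and recall that $G<0$ outside $[0,A]$. We obtain
$$\xi\int_{\mathbb R\setminus[0,A]}|G|+(n^{\eta-1}-\xi)\int_0^A|G|\le C(\varepsilon+n^{-5}S).$$
By Lemma 6 the left side is at least $n^{-3}\|G\|_1$. By (8), $S\le C\Omega\|G\|_1+C\varepsilon$, and $\Omega\le n$. Therefore
$$\|G\|_1\le Cn^3e^{-KA^{2/3}/8}.$$
Since $A\ge n^c$, this contradicts (12) when $K>8C_2$ and n is large. □

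## Appendix E: Proofs of Theorems 1 and 2

The supports are separated, so
$$ISE=\|\widehat f_+-f_+\|_2^2+\gamma^2\|\widehat f_--f_-\|_2^2+o(1).$$
By reflection and symmetry it suffices to treat the positive class. Let $N_+$ be its number of atoms. The bounds below hold with probability tending to one.

*Few atoms force a large ISE.* Use the original units. The Fejér kernel, with Fourier transform $(1-|\omega|/\Theta)_+$, is nonnegative and equals $\Theta/2\pi$ at zero. Integrating it against $\mu_+\otimes\mu_+$ and keeping only the diagonal gives
$$\Theta/N_+\le\Theta\sum_{i\in I_+}\alpha_i^2\le\int_{-\Theta}^{\Theta}|\mathcal F\mu_+|^2 .$$
Take $\Theta=M/\sigma$ with M fixed, and use $\mathcal F\mu_+=e^{\sigma^2\omega^2/2}\mathcal F\widehat f_+$. The triangle inequality and dominated convergence give
$$\Big(\frac{M}{2\pi\sigma N_+}\Big)^{1/2}\le\|f_+\|_2+o(1)+e^{M^2/2}\|\widehat f_+-f_+\|_2. \tag{13}$$

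*Necessity in Theorem 1.* If $c_0\sigma^{3/4}\le\lambda\le\sigma^{1/2}$, Lemma 8 gives $N_+\le C/\sigma$.

Suppose instead that $\lambda>\sigma^{1/2}$. In scaled units, $F-\xi$ has integral $-1/(n_+-1)$ and Gaussian decay away from $[0,(T+1)A]$. On $[-\ln n,(T+1)A+\ln n]$ its modulus therefore exceeds $n^{-2}$ somewhere, and is $o(n^{-2})$ at the ends. So $|F|\ge n^{-2}/3$ somewhere on this interval. Jensen's formula and (10), which remains valid, give $N_+\le C(A+\ln n)^2\le C/\sigma$.

In either case, (13) with a large fixed M bounds the ISE away from zero. If λ is not $o(\sigma^{3/4})$, apply this along a subsequence.

*An upper bound.* Suppose $1/s\ge c\sqrt{\ln n}$ and $\lambda\le n^{-b}$. Then $|\xi|=o(\sigma)$. Indeed, $\sigma=s/A$, so Lemma 3 proves this when $s\ge n^{-c'}$ for a small $c'$, and Lemma 6 proves it otherwise.

Evaluating (2) at an atom and using (5) bounds the mass near that atom. Hence, for every $x\in[0,A]$,
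$$\mu_+[x-1,x+1]\le C\{(1+r(x))^\beta A^{-\beta-1}+|\xi|\}\le C/A. \tag{14}$$
For $r(x)\ge\ln^2n$, use (14) if $f_A(x)\le\sigma$, and Lemma 7 otherwise. This gives
$$\mu_+[x-s,x+s]\le C\{\sigma+A^{-1}r(x)^{-1/3}\}. \tag{15}$$

Let $\widehat f_\delta$ be the part of $\widehat f_+$ contributed by atoms with $r\le\delta A$. Group these atoms into intervals of length s. By (14) and (15),
$$\|\widehat f_\delta\|_2^2\le\frac C\sigma\int_{r\le\delta A}\mu_+[x-s,x+s]\,d\mu_+(x)\le C\Big(\delta+\frac{A^{-4/3}}\sigma\Big). \tag{16}$$
Here the zone $r<\ln^2n$ contributes at most $CA^{-2}\ln^2n/\sigma$, which is absorbed in the last term.

*Theorem 2.* Here $A\asymp1/\lambda$. Lemma 8 gives $N_+\le CA^{4/3}$. Lemma 7, applied on $[A/4,3A/4]$, gives $N_+\ge cA^{4/3}$. The lower bound on the ISE is (13) with M = 1. The upper bound is (16) with δ = 1/2.

*Sufficiency in Theorem 1.* The densities in (A) have bounded variation and compact support, so they satisfy the hypotheses of Theorem 3. We use the two cases of Appendix B.

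In Case 1, since $\phi_{\sigma^2/2}\le\sqrt2\,\phi_{\sigma^2}$,
$$\|\widehat f_\pm-\psi_{M/\sigma}*\widehat f_\pm\|_2\le e^{-M^2/4}\|\phi_{\sigma^2/2}*\mu_\pm\|_2\le\sqrt2\,e^{-M^2/4}\|\widehat f_\pm\|_2 .$$
With (4) and the separation of the supports, this gives
$$\sqrt{ISE}\le o(1)+Ce^{-M^2/4}(1+\sqrt{ISE}).$$
Letting $M\to\infty$ proves consistency.

In Case 2, Theorem 3 and separation give $\|\widehat f_+-f_+\|_1\to0$, as in Corollary 1. Also $A^{-4/3}=o(\sigma)$. For fixed δ and large n, (15) bounds $\widehat f_+-\widehat f_\delta$ by a constant independent of δ. By (16),
$$\|\widehat f_+-f_+\|_2^2\le C\|\widehat f_+-f_+\|_1+C\|\widehat f_\delta\|_2^2\le C\delta+o(1).$$
Letting $\delta\to0$ completes the proof. □

## References

[1] J. Kim and C. D. Scott, "L₂ kernel classification," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 32, 2010.

[2] M. Girolami and C. He, "Probability density estimation from optimally condensed data samples," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, 2003.

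[3] M. Sugiyama, T. Kanamori, T. Suzuki, M. C. du Plessis, S. Liu, and I. Takeuchi, "Density-difference estimation," arXiv:1207.0099, 2012.

[4] E. Cruz Cortés and C. Scott, "Consistent kernel density estimation with non-vanishing bandwidth," arXiv:1705.08921, 2017.

[5] M. C. Abbott and B. B. Machta, "A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit," *J. Stat. Phys.*, vol. 176, 2019.

[6] I M. T. H. Firdaus, L. Barletta, and A. Dytso, "An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel," arXiv:2612.01667, 2026.

[7] "Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow," arXiv:2612.10235, 2026.

[8] "Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel," arXiv:2612.08808, 2026.

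[9] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[10] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244, 2020.

[11] H. G. Feichtinger and K. Gröchenig, "Iterative reconstruction of multivariate band-limited functions from irregular sampling values," *SIAM J. Math. Anal.*, vol. 23, 1992.

[12] S. Karlin, *Total Positivity*, Stanford University Press, 1968.

[13] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities. I," *J. Multivariate Anal.*, vol. 10, 1980.

[14] C. Itzykson and J.-B. Zuber, "The planar approximation. II," *J. Math. Phys.*, vol. 21, 1980.

[15] M. S. Floater, "Bounds on the determinant of an exponential matrix," arXiv:2603.19900, 2026.

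[16] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*, American Mathematical Society, 1994.
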